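# The Worst Case of Frank-Wolfe for Quasi-Convex Functions over Strongly Convex Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rector-Brooks, Wang and Mozafari proved that Frank-Wolfe (FW) with line search minimizes a smooth quasi-convex function over a strongly convex set in $O(\epsilon^{-3})$ iterations, provided the gradient norm is at least of order $\epsilon$ until the error reaches $\epsilon$. We determine the best possible dimension-free exponent. It is $2$ for general strongly convex sets. On the Euclidean ball it is $3/2$ for their line search, which minimizes a quadratic model, but $2$ for exact line search. With no assumption on the gradient, the same exponents govern the FW gap. The lower bounds follow from a new interpolation theorem for smooth quasi-convex functions.

## 1 Introduction

Projected gradient methods restore feasibility after every step, and for many constraint sets this costs more than the step itself.

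**Frank-Wolfe (FW) optimization —** The FW method [5] minimizes a linear function over the constraint set and then moves toward the minimizer. It is especially fast on strongly convex sets. If the loss is smooth and convex, with gradient norm at least $\eta$, then $O(\eta^{-1}\log(1/\epsilon))$ iterations give error $\epsilon$ [12, 4].

Rector-Brooks, Wang and Mozafari [16, Theorem 3] extended the analysis to quasi-convex losses, and more generally to strictly-locally-quasi-convex ones. For $\eta=\theta\epsilon$ with $\theta$ fixed, they obtained a bound of $O(\epsilon^{-3})$ iterations. We ask how far this bound can be improved. Table 1 summarizes the answer.

| Constraint set | Line search | Previous upper bound | Upper bound here | Lower bound here |
|---|---|---|---|---|
| **Error $\epsilon$, gradient norm $\ge\theta\epsilon$** | | | | |
| Strongly convex | Quadratic model | $O(\epsilon^{-3})$ [16] | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $\epsilon^{-2+o(1)}$ |
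| Euclidean ball | Exact | $O(\epsilon^{-3})$ [16] | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $\epsilon^{-2+o(1)}$ |
| Euclidean ball | Quadratic model | $O(\epsilon^{-3})$ [16] | $O(\epsilon^{-3/2})$ | $\epsilon^{-3/2+o(1)}$ |
| **FW gap $\epsilon$, no gradient assumption** | | | | |
| Strongly convex | Quadratic model | $O(\epsilon^{-2})$ [10] | – | $\epsilon^{-2+o(1)}$ |
| Euclidean ball | Exact | $O(\epsilon^{-2})$ [10] | – | $\epsilon^{-2+o(1)}$ |
| Euclidean ball | Quadratic model | $O(\epsilon^{-2})$ [10] | $O(\epsilon^{-3/2})$ | $\epsilon^{-3/2+o(1)}$ |

*Table 1: Dimension-free iteration counts of FW for smooth quasi-convex losses.*

Our contributions are the following.

1. Under the hypotheses of [16], we lower the exponent from $3$ to $2$. We show that $2$ is optimal, even for losses that are quasi-convex on the whole space.
2. On the Euclidean ball we lower the exponent for quasi-convex losses to $3/2$, and show that this is optimal too.
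3. We show that exact line search has exponent $2$ on the ball. Its worst case is therefore polynomially slower than that of the cheaper rule.
4. We give a sufficient condition for prescribed values and gradients to come from a smooth quasi-convex function. The smoothness constant depends on neither the dimension nor the number of points.

## 2 Related Work

**Convex optimization —** Linear rates over strongly convex sets go back to Levitin and Polyak [12] and Dunn [4]. Garber and Hazan [6] proved an $O(1/t^2)$ rate for strongly convex losses, and Halbey et al. [8] recently showed that it is tight. Grimmer and Liu [7] proved oracle lower bounds over strongly convex sets, and Pokutta [15] obtained $o(1/t)$ rates under a curvature condition. These rates concern convex losses, for which the FW gap bounds the error from above. That bound fails for quasi-convex losses.

**Quasi-convex optimization —** Nesterov [14] and Hazan, Levy and Shalev-Shwartz [9] analyze normalized gradient methods through the distance from a minimizer to a tangent hyperplane. Our Lemma 1 applies their idea to pairs of iterates. FW retains its convex rate under quasar-convexity [13], a different assumption under which a multiple of the gap does bound the error. For quasi-convex losses, we know of no earlier improvement on the FW bound of [16], and of no lower bound specific to this class.

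**Non-convex optimization —** Lacoste-Julien [10] bounds the FW gap by $O(t^{-1/2})$ for every smooth loss. The non-convex bound stated in [16] concerns a randomly perturbed loss and contains a factor $\sqrt d$, so it is not comparable with ours. Cartis, Gould and Toint [2, 3] built slow examples for steepest descent by choosing a trajectory and then fitting a function to it. We follow that plan, but the fitted function must have convex sublevel sets. Interpolation by smooth *convex* functions is well understood [17, 1]. Our quasi-convex interpolation uses the regularization of Lasry and Lions [11] as its last step.

## 3 Background

### 3.1 Preliminaries

Norms are Euclidean, and $\mathbb B_r(x)$ is the closed ball of radius $r$ about $x$. A function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. The constraint set $\Omega$ is compact and convex, and $w^*$ minimizes $f$ over $\Omega$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

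**Definition 1 (Strongly convex set).** $\Omega$ is $\alpha$-strongly convex if, for all $x,y\in\Omega$ and $\lambda\in[0,1]$, it contains the ball of radius $\lambda(1-\lambda)\frac\alpha2\|x-y\|^2$ about $\lambda x+(1-\lambda)y$.

A unit ball is $1$-strongly convex, and so is any intersection of unit balls.

**Definition 2 (Quasi-convex function).** $f$ is quasi-convex if its sublevel sets are convex. For differentiable $f$, this means that $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$.

**Definition 3 (Strictly-locally-quasi-convex function [9]).** $f$ is $(\epsilon,\kappa,w^*)$-SLQC on $\Omega$ if every $x\in\Omega$ with $f(x)-f(w^*)>\epsilon$ satisfies $\nabla f(x)\neq0$ and $\langle\nabla f(x),y-x\rangle\le0$ for all $y\in\mathbb B_{\epsilon/\kappa}(w^*)$.

A quasi-convex function with nonvanishing gradient is $(\epsilon,\kappa,w^*)$-SLQC whenever it is $\kappa$-Lipschitz on $\mathbb B_{\epsilon/\kappa}(w^*)$.

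### 3.2 A Brief Overview of FW with Line Search

> **Algorithm 1.** Start from $w_1\in\Omega$. For $t=1,2,\dots$:
> 1. Compute $v_t\in\arg\min_{v\in\Omega}\langle\nabla f(w_t),v\rangle$ and the FW gap $k_t=\langle\nabla f(w_t),w_t-v_t\rangle$.
> 2. Option (B): $\gamma_t=\min\{1,\;k_t/(L\|v_t-w_t\|^2)\}$.
>    Option (E): $\gamma_t\in\arg\min_{\gamma\in[0,1]}f(w_t+\gamma(v_t-w_t))$.
> 3. Set $w_{t+1}=w_t+\gamma_t(v_t-w_t)$.

Option (B), also called the short step, is the line search of [16]. Option (E) is exact line search. Write $h_t=f(w_t)-f(w^*)$. Under Option (B), smoothness gives
$$h_t-h_{t+1}\ge\tfrac12\gamma_tk_t,\qquad L\gamma_t^2\|v_t-w_t\|^2\le\gamma_tk_t.\tag{1}$$
From the same point, Option (E) decreases $f$ at least as much as Option (B).

## 4 Faster Convergence Rates for Quasi-Convex Functions

The theorems are proved in Appendix A.

### 4.1 Strongly Convex Sets

**Theorem 1.** *Let $\Omega$ be $\alpha$-strongly convex, and let $f$ be $L$-smooth and $(\epsilon,\kappa,w^*)$-SLQC on $\Omega$. Assume that $\|\nabla f(w)\|\ge\eta$ whenever $w\in\Omega$ and $f(w)-f(w^*)>\epsilon$. Put $\chi=L/(\alpha\eta)$. Under either option, $h_t\le\epsilon$ for all*
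$$t\ge1+2(1+4\chi)^2\log(h_1/\epsilon).$$

With $\eta=\theta\epsilon$ these are the hypotheses of [16, Theorem 3]. The bound is then $O(\epsilon^{-2}\log(1/\epsilon))$, and it does not involve $\kappa$.

### 4.2 Euclidean Balls

**Theorem 2.** *Let $\Omega$ be a ball of radius $R$, let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and quasi-convex, and use Option (B). Suppose that $\|\nabla f(w_t)\|\ge\eta>0$ and $h_t\ge\epsilon>0$ for all $t\le N$. Put $\chi=\max\{2,LR/\eta\}$. Then, for an absolute constant $C$,*
$$N\le C\chi^{3/2}+C\chi\,\log\chi\,\log\Big(2+\frac{LR^2+h_1}{\epsilon}\Big).$$

For $\eta=\theta\epsilon$ this is $O(\epsilon^{-3/2})$. The theorem also gives a rate that needs no assumption on the gradient.

**Corollary 1.** *For a smooth quasi-convex loss on a ball, Option (B) satisfies $\min_{s\le t}k_s=O(t^{-2/3})$. The constant depends only on $L$, $R$ and $h_1$.*

Indeed, if $k_t\ge\epsilon$ and $\epsilon\le LR^2$, then $\|\nabla f(w_t)\|\ge\epsilon/(2R)$, and (1) gives $h_t\ge\epsilon^2/(8LR^2)$. By Theorem 2, this can last for only $O(\epsilon^{-3/2})$ iterations.

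Informally, the two exponents arise as follows. At gradient norm $\eta$, a run of $j$ steps lowers $f$ by about $j\eta^2$. The iterate must then lie about $\eta\sqrt j$ behind the tangent hyperplane at the start of the run, and a bounded set allows this for $\eta^{-2}$ steps. On the ball under Option (B), the iterate is essentially an average of the last $1/\eta$ descent directions. This forces it outward by about $\sqrt\eta$ every $1/\eta$ steps, which can continue for only $\eta^{-3/2}$ steps.

## 5 Interpolation by Smooth Quasi-Convex Functions

Fix $\beta\in(0,\frac12)$ and $\zeta\in[0,1]$, and let $\omega(\tau)=\max\{(1+|\tau|)^{-\beta},\zeta\}$. For $M\ge2$, define $b_M$ by $b_M(0)=0$ and
$$b_M'(\tau)=\begin{cases}\min\{1+M\tau,\;M\omega(\tau)\},&\tau\ge0,\\ \max\{1+M\tau,\;\omega(\tau)/M\},&\tau\le0.\end{cases}$$
Thus $\omega\le b_M'\le M\omega$ on the positive axis, and $\omega/M\le b_M'\le\omega$ on the negative axis.

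**Theorem 3.** *There is a constant $K=K(\beta,M)\ge1$ with the following property. Let $x_1,\dots,x_N\in\mathbb R^d$ and $\ell_1,\dots,\ell_N\in\mathbb R$. Let $u_1,\dots,u_N$ be linearly independent unit vectors, and let $e$ be a unit vector. Suppose that for all $s,t$,*
$$\langle u_s,x_t-x_s\rangle\le b_M(\ell_t-\ell_s),\qquad\|u_s-u_t\|\le M|\ell_s-\ell_t|,\qquad\langle u_s,e\rangle\ge1/M.\tag{2}$$
*Then there is a $K$-smooth quasi-convex $f:\mathbb R^d\to\mathbb R$ with $f(x_t)=\ell_t$ and $\nabla f(x_t)=u_t$ for all $t$, and with $\langle\nabla f,e\rangle\ge1/K$ everywhere.*

To interpret (2), let $\Delta=\ell_s-\ell_t$ be large and take $\zeta=0$. A convex interpolant would require $x_t$ to lie at depth at least $\Delta$ behind the tangent hyperplane at $x_s$. Theorem 3 requires only a depth of order $\Delta^{1-\beta}$, with any exponent above $1/2$. By Lemma 1 below, a depth of order $\Delta^{1/2}$ is necessary.

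## 6 Matching Lower Bounds

**Theorem 4.** *Consider any one of the following cases.*

- *(a) Option (B), $\Omega$ a suitable intersection of unit balls, and $p<2$.*
- *(b) Option (B), $\Omega$ the unit ball, and $p<3/2$.*
- *(c) Option (E), $\Omega$ the unit ball, and $p<2$.*

*For every sufficiently small $\epsilon>0$ there are a dimension $d$, such a set $\Omega\subset\mathbb R^d$, a point $w_1\in\Omega$, and a $1$-smooth quasi-convex $f:\mathbb R^d\to\mathbb R$ such that $\|\nabla f\|\ge\epsilon$ everywhere, $\|\nabla f(w_1)\|\le1$, and*
$$h_t>\epsilon\quad\text{and}\quad k_t>\epsilon\qquad\text{for all }t\le\epsilon^{-p}.$$
*These iterates are uniquely determined, with no ties in the linear oracle or the line search.*

The losses are $4$-Lipschitz on $\mathbb B_1(w^*)$, so they are $(\epsilon,4,w^*)$-SLQC. They therefore satisfy the hypotheses of [16, Theorem 3] with $L=\alpha=\theta=1$ and $\kappa=4$. Hence the exponents in Theorems 1 and 2 and Corollary 1 are optimal. Cases (a) and (c) also show that quasi-convexity and a strongly convex constraint do not, in general, improve the exponent of [10].

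## 7 Conclusion

The exponent $3$ in the quasi-convex FW bound of [16] can be lowered to $2$ and no further. On the Euclidean ball, the exponent is $3/2$ for the quadratic-model line search and $2$ for exact line search.

The upper and lower bounds agree up to a factor $\epsilon^{-o(1)}$, which we have not determined. The lower bounds concern Algorithm 1 rather than all projection-free methods, and their dimension is proportional to the number of iterations.

## References

[1] D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017.

[2] C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM J. Optim.*, 2010.

[3] C. Cartis, N. Gould and Ph. Toint. On the complexity of the steepest-descent with exact linesearches. Report RAL-TR-2012-015, 2012.

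[4] J. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM J. Control Optim.*, 1979.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[6] D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015.

[7] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[8] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[9] E. Hazan, K. Levy and S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. *NIPS*, 2015.

[10] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

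[12] E. Levitin and B. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 1966.

[13] D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. Preprint, 2025.

[14] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 1984.

[15] S. Pokutta. Frank-Wolfe beyond 1/t convergence. arXiv:2604.28006, 2026.

[16] J. Rector-Brooks, J.-K. Wang and B. Mozafari. Revisiting projection-free optimization for strongly convex constraint sets. *AAAI*, 2019. arXiv:1811.05831.

[17] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

## A Proofs

### A.1 Proof of Theorem 1

Suppose $h_t>\epsilon$, and let $g=\nabla f(w_t)$. Apply Definition 1 to $v_t$ and a point $y\in\Omega$, and let the weight of $y$ tend to zero. Optimality of $v_t$ gives the standard inequality
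$$\langle g,y-v_t\rangle\ge\tfrac\alpha2\|g\|\,\|y-v_t\|^2.$$
For $y=w_t$ the left side equals $k_t$. For $y=w^*$ it is at most $k_t$, because $\langle g,w^*-w_t\rangle\le0$. Hence both $L\|w_t-v_t\|^2$ and $L\|w^*-v_t\|^2$ are at most $2\chi k_t$. By smoothness,
$$h_t\le\langle g,w_t-w^*\rangle+\tfrac L2\|w_t-w^*\|^2\le(1+4\chi)k_t.\tag{3}$$
The step size of Option (B) is at least $\min\{1,1/(2\chi)\}\ge1/(1+4\chi)$. By (1), under either option,
$$h_{t+1}\le\Big(1-\frac1{2(1+4\chi)^2}\Big)h_t.$$
Since $h_t$ is nonincreasing, the theorem follows. ∎

### A.2 Proof of Theorem 2

We use two lemmas. The first turns a decrease of $f$ into a distance from a tangent hyperplane. The second gives a potential that decreases by a weighted sum of these distances.

**Lemma 1.** *Let $f$ be $L$-smooth and quasi-convex, let $\nabla f(x)\ne0$, and put $u=\nabla f(x)/\|\nabla f(x)\|$. Then $f\ge f(x)$ on the hyperplane $x+u^\perp$. If $f(y)\le f(x)$, then $r=\langle u,x-y\rangle$ is nonnegative and*
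$$f(x)-f(y)\le\|\nabla f(y)\|\,r+\tfrac L2r^2.$$

*Proof.* If $f(z)<f(x)$, then $f(z+\tau u)<f(x)$ for small $\tau>0$, so $\langle u,z-x\rangle\le-\tau<0$. This proves the first claim. Definition 2 gives $r\ge0$. The point $y+ru$ lies on the hyperplane, so $f(x)\le f(y+ru)$, and smoothness at $y$ completes the proof. ∎

Translate and rescale so that $\Omega=\mathbb B_1(0)$ and $L=1$. We may take $\eta=1/\chi\le\frac12$. Put
$$G_t=\|\nabla f(w_t)\|,\qquad\delta_t=1-\langle v_t,w_t\rangle,\qquad z_t=1-\|w_t\|^2.$$
For $t\le N$ we have $v_t=-\nabla f(w_t)/G_t$, $k_t=G_t\delta_t$ and $\|v_t-w_t\|^2=2\delta_t-z_t$. Together with the argument for (3), applied with $1/G_t$ in place of $\chi$, this gives
$$z_t\le2\delta_t,\qquad\gamma_t\ge\eta/2,\qquad h_t\le k_t+4\delta_t.\tag{4}$$
In particular $k_t>0$. Define $\bar\delta_1=2$ and $\bar\delta_{t+1}=(1-\gamma_t)\bar\delta_t+\gamma_t\delta_t$, and set
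$$A_t=\bar\delta_t-z_t,\qquad B_t=2A_t+k_t,\qquad P_t=2\bar\delta_t-z_t+4h_t.$$
For $1\le s<t$, let $\pi_{s,t}=\gamma_s\prod_{s<j<t}(1-\gamma_j)$.

**Lemma 2.** *For $t\le N$,*
$$A_t\ge\sum_{1\le s<t}\pi_{s,t}\min\Big\{\frac{h_s-h_t}{2G_t},\sqrt{h_s-h_t}\Big\},\tag{5}$$
$$0\le P_{t+1}\le P_t-\gamma_tB_t,\qquad4h_t\le P_t\le4B_t+18\delta_t.\tag{6}$$

*Proof.* Let $\pi_{0,t}=\prod_{j<t}(1-\gamma_j)$, so that the weights $\pi_{s,t}$, $0\le s<t$, sum to one. Then
$$w_t=\pi_{0,t}w_1+\sum_{1\le s<t}\pi_{s,t}v_s,\qquad\bar\delta_t=2\pi_{0,t}+\sum_{1\le s<t}\pi_{s,t}\delta_s.$$
Substituting the first formula for one factor of $\langle w_t,w_t\rangle$ gives, for $t\le N+1$,
$$A_t=\pi_{0,t}\big(1+\langle w_1,w_t\rangle\big)+\sum_{1\le s<t}\pi_{s,t}\langle v_s,w_t-w_s\rangle.$$
Lemma 1 now yields $A_t\ge0$ and (5). Since $P_t=2A_t+z_t+4h_t$, we have $P_t\ge4h_t\ge0$, and (4) gives the upper bound on $P_t$.

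Expanding $\|w_{t+1}\|^2$ gives $z_{t+1}=z_t+2\gamma_t(\delta_t-z_t)-\gamma_t^2\|v_t-w_t\|^2$. Hence, by (1),
$$P_{t+1}-P_t=-2\gamma_tA_t+\gamma_t^2\|v_t-w_t\|^2-4(h_t-h_{t+1})\le-\gamma_tB_t.\qquad∎$$

We now prove the theorem. The *mass* of a set of iterations is the sum of its step sizes. By (4), $N$ is at most $2/\eta$ times the total mass. Below, $c$ and $C$ are absolute constants.

**Phases.** For each integer power of two $P$, the iterations $t\le N$ with $P<P_t\le2P$ form an interval, which we call a phase. Since $4\epsilon\le P_t\le4+4h_1$, there are at most $C\mathcal L$ nonempty phases, where $\mathcal L=\log(2+(1+h_1)/\epsilon)$. In each phase, (6) gives
$$\sum_t\gamma_tB_t\le2P.\tag{7}$$
Call $t$ *fast* if $B_t\ge P/8$. If $t$ is not fast, then (6) gives $\delta_t\ge P/36$, and so
$$k_t\ge\eta P/36,\qquad G_t\le36k_t/P.\tag{8}$$
If $P>72$, every iteration is fast, because $\delta_t\le2$. Such a phase has mass at most $16$. From now on, fix a phase with $P\le72$.

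**Blocks.** Each iteration with $\gamma_t\ge\frac18$ forms a block by itself. Cut each maximal run of other iterations, from left to right, into blocks of mass in $[\frac18,\frac14)$ and a remainder of mass below $\frac18$. Let $I_1,\dots,I_J$ be the blocks in order. The phase has mass at most $2J+1$.

At most one remainder separates two consecutive blocks. So if $s\in I_i$ and $t\in I_{i+1}$, the iterations strictly between them have mass at most $\frac58$. Therefore $\pi_{s,t}\ge\frac38\gamma_s$.

Let $q_i$ be a median of $k_t$ on $I_i$ with respect to mass. The sets
$$S_i=\{t\in I_i:k_t\ge q_i\},\qquad T_i=\{t\in I_i:k_t\le q_i\}$$
each have mass at least $\frac1{16}$. By (7), $q_i\le32P$.

Consider those $s\in S_i$ for which $\{j\in S_i:j\ge s\}$ carries at least half the mass of $S_i$. These $s$ have total mass at least $\frac1{32}$. By (1), each satisfies $h_s-h_t\ge q_i/64$ for all $t\in I_{i+1}$. Thus (5) gives
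$$A_t\ge c\min\{q_i/G_t,\sqrt{q_i}\}\qquad(t\in I_{i+1}).$$
Each $t\in T_{i+1}$ is either fast or, by (8), has $G_t\le36q_{i+1}/P$. Summing $\gamma_tB_t$ over the sets $T_{i+1}$ and using (7), we obtain
$$\sum_{i<J}\min\Big\{1,\frac{q_i}{q_{i+1}},\frac{\sqrt{q_i}}P\Big\}\le C.\tag{9}$$

**Counting blocks.** Put $\lambda=\min\{\frac12,\sqrt{\eta/P}\}$. The indices $i<J$ are of three kinds.

- If $q_i<\eta P/36$, then every iteration in $T_i$ is fast, by (8). By (7), there are at most $256$ such indices.
- If $q_i\ge\eta P/36$ and $q_{i+1}\le q_i/\lambda$, then the $i$th term of (9) is at least $\lambda/6$. There are at most $C/\lambda$ such indices.
- Otherwise $q_i\ge\eta P/36$ and $q_{i+1}>q_i/\lambda$. Since all medians are at most $32P$, a run of $n$ consecutive such indices has $\lambda^{-n}\le1152/\eta$.

Consequently
$$J\le\frac C\lambda\Big(1+\frac{\log(1/\eta)}{\log(1/\lambda)}\Big).$$
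If $\sqrt\eta\le P\le72$, then $\lambda\le\eta^{1/4}$, so $J\le C\sqrt{P/\eta}$. If $P<\sqrt\eta$, then $J\le C(1+\sqrt{P/\eta})\log(1/\eta)$. Summing over the phases bounds the total mass by
$$C\big(\eta^{-1/2}+\eta^{-1/4}\log(1/\eta)+\mathcal L\log(1/\eta)\big).$$
The middle term is $O(\eta^{-1/2})$. Multiplying by $2/\eta$ proves the theorem. ∎

### A.3 Proof of Theorem 3

We first construct a quasi-convex function whose curvature is bounded from above. A sup-convolution, which preserves quasi-convexity, then makes it smooth. In this subsection, constants depend only on $\beta$ and $M$, and $b=b_{2M}$.

**Lemma 3.** *There are constants $\Lambda\ge1$ and $\mu>0$ such that, for all $\sigma\in\mathbb R$ and $\tau>0$:*

1. *$b(\sigma)-b(\sigma-\Lambda^2\tau)\ge2\Lambda\,[b(\sigma)-b(\sigma-\tau)]$;*
2. *$b(\sigma)\ge b_M(\sigma)+\mu\min\{M^2\sigma^2/2,\,2\}$;*
3. *$b(\sigma)-b(\sigma)^2/(2\mu)\le\sigma$.*

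*Proof.* The mean of $(1+|\cdot|)^{-\beta}$ over $[\sigma-\tau,\sigma]$ is comparable to $(1+|\sigma|+\tau)^{-\beta}$. The lower bound holds pointwise, and so does the upper bound when $\tau\le(1+|\sigma|)/2$. For larger $\tau$, the mean is at most the mean over $[-\tau/2,\tau/2]$, which is $O(\tau^{-\beta})$. Thus
$$b(\sigma)-b(\sigma-\tau)\asymp\tau\big[(1+|\sigma|+\tau)^{-\beta}+\zeta\big].\tag{10}$$
Replacing $\tau$ by $\Lambda^2\tau$ multiplies the right side by at least $\Lambda^{2-2\beta}$. Since $2-2\beta>1$, item 1 holds for large $\Lambda$.

Let $\sigma_0=1/(4M)$. For $|\sigma|\le\sigma_0$ we have $b(\sigma)=\sigma+M\sigma^2$ and $b(\sigma)-b_M(\sigma)=M\sigma^2/2$. Also, $b-b_M$ is nondecreasing in $|\sigma|$ on each half-line. This gives item 2 for small $\mu$.

For item 3, take $\mu$ small and distinguish three ranges.

- If $|\sigma|\le\sigma_0$, then $b(\sigma)-\sigma=M\sigma^2\le4Mb(\sigma)^2$.
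- If $\sigma>\sigma_0$, then $b(\sigma)\ge\sigma_0\ge2\mu$, so the left side is nonpositive.
- If $\sigma<-\sigma_0$, then (10) gives $|b(\sigma)|\ge c|\sigma|^{1-\beta}$, so $b(\sigma)-\sigma\le|\sigma|\le Cb(\sigma)^2$. ∎

Put $\Gamma=(2\Lambda)^3$, $\nu=1-1/(2\Gamma)$ and $y_t=x_t-\nu\mu u_t$.

**Step 1: the sublevel sets.** For $\ell\in\mathbb R$, define
$$S(\ell)=\{y:\langle u_s,y-y_s\rangle\le b(\ell-\ell_s)\text{ for all }s\},$$
$$E(\ell)=\operatorname{conv}\bigcup_{r\ge0}\Big(S\big(\ell-\tfrac{r^2}{2\mu}\big)+\mathbb B_r(0)\Big).$$
The $u_s$ are linearly independent, so all the constraints of $S(\ell)$ are tight at some point $a(\ell)$ that depends continuously on $\ell$. Thus $S(\ell)=a(\ell)+Z$, where $Z=\{y:\langle u_s,y\rangle\le0\text{ for all }s\}$.

By (10), $b(\ell-\ell_s-r^2/(2\mu))$ tends to $-\infty$ faster than linearly in $r$. So the sets with large $r$ lie inside $S(\ell)$, locally uniformly in $\ell$. Hence $E(\ell)$ is the sum of $Z$ and a compact convex set that varies continuously with $\ell$.

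The sets $E(\ell)$ increase with $\ell$ and cover $\mathbb R^d$. Their intersection is empty, since $\max_{E(\ell)}\langle u_1,\cdot\rangle\to-\infty$ as $\ell\to-\infty$. Therefore
$$U(x)=\min\{\ell:x\in E(\ell)\}$$
is finite, lower semicontinuous and quasi-convex, with sublevel sets $E(\ell)$. By continuity of $E$, each $x$ lies on the boundary of $E(U(x))$.

**Step 2: $U-\frac{\Gamma}{2\mu}\|\cdot\|^2$ is concave.** Fix $x$, let $\ell=U(x)$, and let $u$ be a unit outer normal to $E(\ell)$ at $x$. Since $\langle u,\cdot\rangle$ is bounded above on $Z$, Farkas' lemma gives $u=\sum_s\theta_su_s$ with all $\theta_s\ge0$. The maximum of $\langle u,\cdot\rangle$ over the set with parameter $r$ is $\langle u,a(\ell)\rangle+r-\varphi(r)$, where
$$\varphi(r)=\sum_s\theta_s\Big[b(\ell-\ell_s)-b\big(\ell-\ell_s-\tfrac{r^2}{2\mu}\big)\Big]\ge0.$$

Write $x$ as a finite convex combination, with weights $\lambda_i>0$, of points from the sets with parameters $r_i$. Each of these points maximizes $\langle u,\cdot\rangle$ over $E(\ell)$. So each $r_i$ maximizes $r-\varphi(r)$, and $r_i>0$ because $\varphi(r)=O(r^2)$ near zero. The $i$th point has the form $p_i+r_iu$ with $p_i\in S(\ell-r_i^2/(2\mu))$.

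The radii $r_i$ are comparable to each other. Indeed, $\varphi(r_i)\le r_i$, so item 1 of Lemma 3 gives $\varphi(r_i/\Lambda)\le r_i/(2\Lambda)$. Hence, for all $i,j$,
$$r_j\ge r_j-\varphi(r_j)\ge\frac{r_i}\Lambda-\varphi\Big(\frac{r_i}\Lambda\Big)\ge\frac{r_i}{2\Lambda}.\tag{11}$$

Let $\bar p=\sum_i\lambda_ip_i$ and $\mathcal R(\sigma)=\sum_i\lambda_i\sqrt{r_i^2+2\mu\sigma}$. For $\sigma$ near zero, $E(\ell+\sigma)$ contains the ball of radius $\sqrt{r_i^2+2\mu\sigma}$ about each $p_i$. By convexity it contains $\mathbb B_{\mathcal R(\sigma)}(\bar p)$. Since $x=\bar p+\mathcal R(0)u$, we get
$$U(x')\le\ell+\mathcal R^{-1}(\|x'-\bar p\|)$$
for $x'$ near $x$, with equality at $x$.

The right side is smooth near $x$. Its Hessian at $x$ has tangential and radial eigenvalues
$$\frac1{\mu(\sum_i\lambda_ir_i)(\sum_i\lambda_ir_i^{-1})}\le\frac1\mu,\qquad\frac{\sum_i\lambda_ir_i^{-3}}{\mu(\sum_i\lambda_ir_i^{-1})^3}\le\frac\Gamma\mu,$$
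by the Cauchy-Schwarz inequality and by (11), respectively.

Now let $\Gamma'>\Gamma$, and suppose that $U-\frac{\Gamma'}{2\mu}\|\cdot\|^2$ falls below one of its chords. By lower semicontinuity, its difference from the chord has a minimum at an interior point of the segment. Replacing $U$ by the smooth majorant at that point gives a local minimum with negative second derivative, which is impossible. Letting $\Gamma'\downarrow\Gamma$ proves the claim.

**Step 3: smoothing.** Following [11], set
$$f(x)=\max_z\Big[U(z)-\frac\Gamma\mu\|z-x\|^2\Big]-\frac{\nu\mu}2.$$
The maximum exists, because the bracket is strongly concave in $z$. Substituting $z=x+\xi$ expresses $f$ as a supremum of quasi-convex functions of $x$. So $f$ is quasi-convex.

The function $f+\frac\Gamma\mu\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The function $f-\frac\Gamma\mu\|\cdot\|^2$ is concave, because
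$$U(z)-\frac\Gamma\mu\|z-x\|^2-\frac\Gamma\mu\|x\|^2=\Big[U(z)-\frac\Gamma{2\mu}\|z\|^2\Big]-\frac\Gamma{2\mu}\|z-2x\|^2$$
is jointly concave in $(x,z)$. Hence $f$ is $(2\Gamma/\mu)$-smooth.

**Step 4: the prescribed data.** By (2) and item 2 of Lemma 3,
$$\langle u_s,y_t-y_s\rangle=\langle u_s,x_t-x_s\rangle+\tfrac{\nu\mu}2\|u_s-u_t\|^2\le b(\ell_t-\ell_s).$$
So $y_t\in S(\ell_t)$, and therefore $U(z)\le\ell_t+\|z-y_t\|^2/(2\mu)$ for all $z$. Maximizing over $z$ in the definition of $f$ gives
$$f(x)\le\ell_t+\frac{\|x-y_t\|^2}{2\nu\mu}-\frac{\nu\mu}2.\tag{12}$$

Next, let $\ell=U(y_t+\mu u_t)$. Testing the inclusion $y_t+\mu u_t\in E(\ell)$ against $u_t$ gives an $r\ge0$ with $\mu\le r+b(\sigma)$, where $\sigma=\ell-\ell_t-r^2/(2\mu)$. If $b(\sigma)\le\mu$, item 3 of Lemma 3 gives
$$\ell-\ell_t\ge b(\sigma)-\frac{b(\sigma)^2}{2\mu}+\frac{(\mu-b(\sigma))^2}{2\mu}=\frac\mu2.$$
If $b(\sigma)>\mu$, the same item gives $\ell-\ell_t\ge\sigma>b^{-1}(\mu)\ge\mu/2$.

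Choosing $z=y_t+\mu u_t$ now shows that
$$f(x_t)\ge\ell_t+\frac\mu2-\Gamma\mu(1-\nu)^2-\frac{\nu\mu}2=\ell_t.$$
So (12) is an equality at $x_t$. It follows that $f(x_t)=\ell_t$ and $\nabla f(x_t)=u_t$.

Finally, $b'\le2M$ and $\langle u_s,e\rangle\ge1/M$ imply $S(\ell)-\tau e\subset S(\ell-\tau/(2M^2))$ for $\tau>0$. Thus $U(x-\tau e)\le U(x)-\tau/(2M^2)$, and $f$ inherits this inequality. The theorem holds with $K=\max\{2\Gamma/\mu,\,2M^2\}$. ∎

### A.4 Proof of Theorem 4

We first adapt Theorem 3 to paths with short steps.

**Lemma 4.** *Given $\beta\in(0,\frac12)$ and $C_0\ge1$, there is a constant $K\ge1$ such that the following holds for all $m\ge K$, $G>0$ and $\zeta\in[0,1]$. Let $w_1,\dots,w_N$ be points, $n_1,\dots,n_N$ linearly independent unit vectors, and $e$ a unit vector. Suppose that for all $s,t\le N$ and $j<N$,*
$$\frac1{C_0}\,\omega\Big(\frac{s-j}m\Big)\le\frac{\langle n_s,w_{j+1}-w_j\rangle}G\le C_0\,\omega\Big(\frac{s-j}m\Big),\tag{13}$$
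$$\|w_{j+1}-w_j\|\le G,\qquad\|n_s-n_t\|\le C_0\frac{|s-t|}m,\qquad\langle n_s,e\rangle\ge\frac1{C_0}.\tag{14}$$
*Then some $1$-smooth quasi-convex $f$ has $\nabla f(w_t)=-Gn_t$ for all $t$, and $\langle\nabla f,e\rangle\le-G/K$ everywhere.*

*Proof.* Put $x_t=w_t/(Gm)$, $u_t=-n_t$ and $M=8C_0^3$. Let
$$\Delta_j=\langle n_j,x_{j+1}-x_j\rangle\in\Big[\frac1{C_0m},\frac1m\Big],$$
and define $\ell_1=0$ and $\ell_{j+1}=\ell_j-\Delta_j$. The last two conditions of (2) hold, with $-e$ in place of $e$.

For the first condition, fix $s$ and let $r_j=\langle n_s,x_{j+1}-x_j\rangle/\Delta_j$. Then
$$|r_j-1|\le C_0^2\frac{|s-j|}m,\qquad\frac1{C_0}\le\frac{r_j}{\omega((s-j)/m)}\le C_0^2.$$
We compare $r_j$ with $b_M'$ on the interval $[\ell_{j+1}-\ell_s,\;\ell_j-\ell_s]$, which has length $\Delta_j$.

- If $j\notin\{s-1,s\}$, each $\tau$ in the interval satisfies $\frac{|s-j|}{2C_0m}\le|\tau|\le\frac{2|s-j|}m$. So $b_M'\le r_j$ there when $j>s$, and $b_M'\ge r_j$ there when $j<s-1$.
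- If $j=s$, then $b_M'\le1=r_j$ there.
- If $j=s-1$, then $b_M'(\tau)\ge1+M\tau/4$ there. So the mean of $b_M'$ is at least $1+M\Delta_j/8\ge r_j$.

Summing over the indices between $s$ and $t$ gives $\langle u_s,x_t-x_s\rangle\le b_M(\ell_t-\ell_s)$, both for $t>s$ and for $t<s$. Let $f_0$ be the function from Theorem 3, and take $f(w)=G^2m\,f_0(w/(Gm))$. Its smoothness constant is $K/m\le1$. ∎

**Slowly decorrelating vectors.** The Gaussian kernel is strictly positive definite. So for each $i\ge0$ there are linearly independent unit vectors $\xi^i_1,\dots,\xi^i_N$ with
$$\langle\xi^i_s,\xi^i_t\rangle=\exp\big(-(s-t)^2/(4^im^2)\big).$$
Place these families in mutually orthogonal subspaces of a Hilbert space, all orthogonal to a unit vector $e$. For $a>0$, put
$$X^a_t=\sum_{i\ge0}2^{-ai}\xi^i_t,\qquad\rho_a(x)=\sum_{i\ge0}2^{-ai}\exp(-x^2/4^i).$$
The vectors $X^a_1,\dots,X^a_N$ are linearly independent, and
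$$\langle X^a_s,X^{a'}_t\rangle=\rho_{a+a'}\Big(\frac{s-t}m\Big),\qquad\rho_a(x)\asymp(1+|x|)^{-a},\qquad\|X^a_s-X^a_t\|\le\frac{2|s-t|}m.\tag{15}$$
The middle estimate follows by splitting the sum where $2^i$ reaches $1+|x|$, and its constants depend only on $a$. Each example uses finitely many vectors, and we work in their span.

**Reduction.** For each small $G$ we will construct $\Omega$, a $1$-smooth quasi-convex $f$ with $\|\nabla f(w_1)\|\le G$, and its FW iterates $w_1,\dots,w_N$, such that
$$\langle\nabla f,e\rangle\le-cG\ \text{ everywhere},\qquad\mathbb B_c(w_t)\subset\Omega\quad(t\le N).\tag{16}$$
Here $c\in(0,1)$ does not depend on $G$. Comparing $w_t$ with $w_t+ce$ gives $h_t\ge c^2G$ and $k_t\ge c^2G$. Taking $G=2\epsilon/c^2$ then proves the theorem, provided $N\asymp G^{-p'}$ for some $p'>p$.

**Case (a).** Fix a small $\iota\in(0,\frac1{10})$. Put $\beta=\frac12-\iota$, $a=\frac12-2\iota$, $\zeta=0$ and $N=\lfloor G^{-2+10\iota}\rfloor$. With $Q=\sqrt{2\rho_{2\iota}(0)}$, define
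$$n_t=\frac e{\sqrt2}+\frac{X^\iota_t}Q,\qquad d_t=\frac{X^a_t}{2Q},\qquad\gamma=\frac{G\langle n_t,d_t\rangle}{\|d_t\|^2}.$$
The $n_t$ are unit vectors, and $\gamma\asymp G$ does not depend on $t$. Let
$$w_1=0,\qquad w_{t+1}=w_t+\gamma d_t,\qquad v_t=w_t+d_t,\qquad\Omega=\bigcap_{s\le N}\mathbb B_1(v_s-n_s).$$

We have $\langle n_s,d_t\rangle=\rho_\beta((s-t)/m)/(2Q^2)$. So (13) and (14) hold with $C_0$ depending only on $\iota$. Fix $m=K$ and take $f$ from Lemma 4. By (15) and $2a<1$,
$$\max_{t\le N}\|w_t\|=O(GN^{1-a})=O(G^\iota),$$
which tends to zero with $G$.

A point $y$ lies in the $s$th ball exactly when
$$2\langle n_s,v_s-y\rangle-\|v_s-y\|^2\ge0.\tag{17}$$
Since $2a\ge\beta$, comparing the series term by term gives
$$\|d_s\|^2\le\langle n_s,d_s\rangle,\qquad\|d_s-d_t\|^2\le\langle n_s,d_s-d_t\rangle.$$
For $t\neq s$, both right sides are at least $(1-\exp(-1/m^2))/(2Q^2)$, which does not depend on $G$.

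All the $w_t$ tend to zero. So, for small $G$, (17) holds with a fixed positive margin at $y=0$ and at each $y=v_t$ with $t\ne s$. Therefore $\Omega$ contains every $v_t$, and it contains a ball of fixed radius about the origin. This gives (16).

The point $v_t$ is the unique maximizer of $\langle n_t,\cdot\rangle$ over the $t$th ball, and hence over $\Omega$. Option (B) then chooses the step size $\gamma<1$. So the $w_t$ are the FW iterates. The exponent $2-10\iota$ exceeds $p$ when $\iota$ is small.

**Case (b).** Fix $\beta\in(0,\frac12)$ with $1+\beta>p$, and let $\xi_t=X^{\beta/2}_t/\|X^{\beta/2}_t\|$. There is a constant $C_1=C_1(\beta)$ such that, whenever $0\le\lambda_j\le2G$ and $\sum_j\lambda_j\le1$,
$$0\le\Big\langle\xi_s,\sum_j\lambda_j\xi_j\Big\rangle\le C_1(Gm)^\beta\qquad\text{for all }s.\tag{18}$$
To see this, apply (15). Use $\lambda_j\le2G$ for the terms with $|j-s|\le1/G$, and $\sum_j\lambda_j\le1$ for the rest.

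Put $\zeta=16C_1(Gm)^\beta$ and $N=\lfloor1/(16G\zeta)\rfloor$. We take $G$ small enough, in terms of $m$, that $Gm\le1$ and $\zeta\le\frac14$. Starting from $w_1=e/8$, define
$$a_t=\langle w_t,e\rangle+\zeta,\qquad v_t=a_te+\sqrt{1-a_t^2}\;\xi_t,$$
$$\gamma_t=\frac{G\langle v_t,v_t-w_t\rangle}{\|v_t-w_t\|^2},\qquad w_{t+1}=w_t+\gamma_t(v_t-w_t).$$

We show by induction that $\|w_t\|\le\frac12$ for $t\le N$. If this holds before time $t$, then $G/2\le\gamma_j\le2G$ for all $j<t$. Step $j$ raises the $e$-coordinate by $\gamma_j\zeta$, so $\langle w_t,e\rangle\in[\frac18,\frac14]$. The component $w_t^\perp$ orthogonal to $e$ is a combination of the kind in (18). Hence
$$0\le\langle\xi_s,w_t^\perp\rangle\le\zeta/16,\qquad\|w_t^\perp\|^2\le\zeta/16.$$
This completes the induction and shows that $a_t\in[\frac18,\frac12]$.

Now
$$\langle v_s,v_j-w_j\rangle=\Big[a_s\zeta-\sqrt{1-a_s^2}\,\langle\xi_s,w_j^\perp\rangle\Big]+\sqrt{(1-a_s^2)(1-a_j^2)}\;\langle\xi_s,\xi_j\rangle.$$
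The bracket lies in $[\zeta/16,\zeta/2]$. So by (15), the whole expression is comparable to $\omega((s-j)/m)$. Moreover,
$$\|v_s-v_t\|\le2|a_s-a_t|+\|\xi_s-\xi_t\|=O(|s-t|/m).$$

Thus (13) and (14) hold for $n_t=v_t$, with $C_0$ depending only on $\beta$. The $v_t$ are linearly independent because the $\xi_t$ are. Fix $m=K$ and take $f$ from Lemma 4. On the unit ball, the linear oracle returns $v_t$, and Option (B) chooses $\gamma_t$. Finally, (16) holds and $N\asymp G^{-1-\beta}$.

**Case (c).** Fix $\beta\in(0,\frac12)$ with $1/(1-\beta)>p$. Put $\zeta=0$ and $N=\lfloor(80G)^{-1/(1-\beta)}\rfloor$.

Choose unit vectors $y_1,\dots,y_{N+1}$ orthogonal to $e$, such that consecutive vectors have inner product $\frac13$ and all other pairs are orthogonal. This Gram matrix is positive definite. Define
$$w_t=\frac e2+\frac3{\sqrt{44}}\,y_t,\qquad v_t=2w_{t+1}-w_t.$$
Then $\|v_t\|=1$ and $\|w_t\|^2=\frac5{11}$. The inner product $\langle2y_{s+1}-y_s,y_t\rangle$ equals $-\frac13,-\frac13,\frac53,\frac23$ for $t=s-1,s,s+1,s+2$, and is zero otherwise. Hence
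$$\langle v_s,w_{s-1}-w_s\rangle=0,\qquad\langle v_s,w_t-w_s\rangle\ge\tfrac3{44}\quad(t\notin\{s-1,s\}).\tag{19}$$

To rule out ties in the line search, we interpolate with slightly tilted normals and then bend the sublevel sets. Let
$$n_s=\frac{v_s+Gw_s}{\|v_s+Gw_s\|},\qquad u_s=-n_s,\qquad x_s=\frac{w_s}G,\qquad\ell_s=-s.$$
The $n_s$ are linearly independent, and $\langle n_s,e\rangle\ge\frac12$. We have $1\le\|v_s+Gw_s\|\le2$ and $0\le\langle w_s,w_s-w_t\rangle\le\frac14$. So for small $G$, (19) gives
$$\langle u_s,x_t-x_s\rangle\le\tfrac14\le b_2(s-t)\qquad(t<s),$$
$$\langle u_s,x_t-x_s\rangle\le-\frac1{40G}\le-2N^{1-\beta}\le b_2(s-t)\qquad(t>s).$$
Theorem 3 applies with $M=2$ and direction $-e$, and gives a function $f_0$. Then $F(w)=G^2f_0(w/G)$ is $K$-smooth and quasi-convex, with $\nabla F(w_s)=-Gn_s$ and $\langle\nabla F,e\rangle\le-G/K$.

Let $q(w)=\sqrt{1+\|w\|^2}$, and define
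$$T(w)=w-\frac{2Gq(w_1)}{1+G}\big(q(w)-q(w_1)\big)e,\qquad\tilde f=F\circ T.$$
Since $T(w_s)=w_s$, the chain rule gives
$$\nabla\tilde f(w_s)=-\frac{Gv_s}{\|v_s+Gw_s\|}.$$
For small $G$, it also gives $\langle\nabla\tilde f,e\rangle\le-G/(2K)$ everywhere.

We have $\|\nabla q\|\le1$, $\|\nabla^2q\|\le1/q$ and $\|\nabla F(T(w))\|=O(Kq(w))$. So $\tilde f$ is $CK$-smooth for an absolute constant $C\ge1$. Put $f=\tilde f/(CK)$.

The function $q$ is strictly convex. So for $x\ne x'$ and $0<\lambda<1$,
$$T(\lambda x+(1-\lambda)x')=\lambda T(x)+(1-\lambda)T(x')+\tau e\quad\text{for some }\tau>0.$$
Since $F$ is quasi-convex and strictly decreasing along $e$, it follows that
$$f(\lambda x+(1-\lambda)x')<\max\{f(x),f(x')\}.$$
Thus $f$ is quasi-convex and has a unique minimizer on every segment.

At $w_t$ the linear oracle returns $v_t$. For $t<N$, (19) shows that the nonzero gradient at $w_{t+1}$ is orthogonal to the segment $[w_t,v_t]$, whose midpoint is $w_{t+1}$. By Lemma 1, $w_{t+1}$ minimizes $f$ on that segment. So the $w_t$ are the iterates of Option (E). Finally, (16) holds and $N\asymp G^{-1/(1-\beta)}$. ∎
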